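\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Atoms}{\mathbb{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\thE}{\mathsf{E}}
\newcommand{\thC}{\mathsf{C}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\CI}{\mathsf{CI}}
\newcommand{\ACI}{\mathsf{ACI}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\hs}{\mathsf{h}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\atm}{\mathrm{atm}}
\newcommand{\fn}{\mathrm{fn}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\Bal}{\mathrm{Bal}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\Bool}{\mathrm{Bool}}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Any}{\mathrm{Any}}
\newcommand{\Yes}{\mathrm{Yes}}
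\newcommand{\tree}{\mathrm{tree}}

\begin{document}
\title{Nominal Unification with Name Substitution Modulo Commutative Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nominal Unification with Name Substitution}
\institute{}
\maketitle

\begin{abstract}
Many rules of languages with binders, such as communication in the $\pi$-calculus, substitute one name for another. This can identify two names, so it is not a permutation. We study nominal unification with arbitrary finite renamings suspended on unknowns. The signature has free symbols, including a unary and a binary one, and a single commutative operator, which may also be associative or idempotent. We settle all four cases. Modulo commutativity alone, solvability is \textsc{NExpTime}-complete, and unification is finitary if equations between suspensions are allowed in solutions. Adding either associativity or idempotence makes solvability undecidable, even if one suspension carries a single name substitution and all the others carry permutations. Adding both restores decidability, and the problem is then \textsc{Tower}-complete. As a consequence, the decidability of higher-order pattern unification modulo associativity and commutativity is lost when one occurrence of one unknown may have a repeated argument.
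\end{abstract}

\section{Introduction}

Reasoning about a logic or a process calculus requires solving equations between schematic expressions. These expressions contain binders, and their operators often obey equational axioms. In the nominal approach~\cite{GP02,UPG04}, binders are handled by \emph{permutations} of names (atoms), which are suspended on unknowns until the unknowns are instantiated.

Permutations interact with commutativity ($\thC$). The equation $(a\ b)\cdot X\approx X$ is solved by $a+b$, by $\gs(a)+\gs(b)$, and so on, and finitely many substitutions with freshness constraints cannot describe its solutions~\cite{ACFN17}. Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho~\cite{AFN20} keep such \emph{fixed-point constraints} as part of the answer. Caires-Santos, Fern\'andez and Nantes-Sobrinho~\cite{CFN25} develop this idea into a framework for reasoning modulo $\thC$. They name first-order logic and the $\pi$-calculus as intended applications, and associativity as a next step.

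The rules of both applications use an operation that is not a permutation:
\[
\bar k\langle b\rangle.Y \mid k(a).X\ \longrightarrow\ Y\mid \{b/a\}\cdot X,
\qquad\qquad
\forall a.X\ \Rightarrow\ \{b/a\}\cdot X .
\]
Since $b$ may already occur in $X$, the substitution $\{b/a\}$ of $b$ for $a$ cannot be replaced by the swapping $(a\ b)$. To unify with the right-hand side of such a rule, one must allow non-injective \emph{renamings} in suspensions. The extension looks small: a renaming only relabels the leaves of a term, and the renamings in a problem generate a finite monoid. We ask whether unification remains decidable, and whether keeping constraints in the answer still makes it finitary.

\paragraph*{Contributions.}
We decide the first question for every combination of commutativity with associativity ($\mathsf A$) and idempotence ($\mathsf I$), and we give a finitary algorithm for $\thC$.

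\begin{theorem}[Classification]\label{thm:main}
Fix a finite signature consisting of one binary symbol $+$, subject to a theory $\thE$, and of free symbols, among them a unary and a binary one. Solvability of nominal unification problems with renamings is
\begin{enumerate}
\item \textsc{NExpTime}-complete for $\thE=\thC$;
\item undecidable for $\thE=\AC$;
\item undecidable for $\thE=\CI$;
\item \textsc{Tower}-complete, under elementary reductions, for $\thE=\ACI$.
\end{enumerate}
Items 2 and 3 hold already for problems without abstractions in which one suspension carries $\{b/a\}$ and all others carry permutations. For item 2, four atoms suffice.
\end{theorem}

For $\thC$, finite complete sets of solutions can be computed once fixed-point constraints are generalised to equations $\rho\cdot X\approx\rho'\cdot Y$ (Theorem~\ref{thm:finitary}). For $\AC$ and $\CI$, no choice of constraints with decidable satisfiability allows this.

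The two undecidability proofs use different mechanisms. Modulo $\AC$, a permutation fixed-point constraint forces a sequence of vectors to be an arithmetic progression, and this defines multiplication. Modulo $\CI$, we simulate counter machines. The key fact there is that a binary tree cannot be divided into three parts of equal weight.

Section~\ref{sec:constraints} introduces the constraints that we use. Section~\ref{sec:undec} treats $\AC$ and $\CI$, and Section~\ref{sec:dec} treats $\thC$ and $\ACI$. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Nominal Syntax with Renamings.}
Let $\Atoms$ be a countably infinite set of atoms, and let $X,Y,\dots$ range over unknowns. A \emph{renaming} is a map $\rho:\Atoms\to\Atoms$ that moves finitely many atoms. It is given by a table, and $\atm(\rho)$ consists of the moved atoms and their images. A \emph{permutation} is a bijective renaming. For $a\neq b$, the renaming $\{b/a\}$ sends $a$ to $b$ and fixes all other atoms.

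The finite signature $\Sigma$ consists of $+$ and of free symbols $\hs$, among them a unary $\gs$ and a binary $\ff$. \emph{Terms} are given by
\[
s,t::= a\ \mid\ \rho\cdot X\ \mid\ \hs(t_1,\dots,t_k)\ \mid\ s+t\ \mid\ [a]t .
\]
We call $\rho\cdot X$ a \emph{suspension} and omit $\rho$ if it is the identity. The \emph{abstraction} $[a]t$ binds $a$. A term is \emph{ground} if it has no unknowns.

\subsubsection*{Equational Theories.}
The theory $\thE\in\{\thC,\AC,\CI,\ACI\}$ consists of the corresponding axioms among
\[
(\thC)\ x+y=y+x,\qquad (\mathsf A)\ (x+y)+z=x+(y+z),\qquad (\mathsf I)\ x+x=x .
\]
Let $\G_\thE$ be the set of ground terms modulo $\alpha$-equivalence and $\thE$. We call its members \emph{elements}, and write $\fn(t)$ for the set of free atoms of $t$. Renamings act on $\G_\thE$ by capture-avoiding replacement of free atoms. The action commutes with the symbols of $\Sigma$, and with $[a]$ when $a\notin\atm(\rho)$. It satisfies $\fn(\rho\cdot t)=\rho(\fn(t))$.

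An element is \emph{prime} if it has a representative whose root is not $+$. We use the following standard facts, which can be read off normal forms written with de Bruijn indices.
\begin{itemize}
\item $(\G_\thE,+)$ is the free $\thE$-algebra generated by the primes.
\item Primes with different root constructors are different, and free symbols are injective.
\item $[a]s=[b]t$ iff $(a\ e)\cdot s=(b\ e)\cdot t$, where $e\notin\{a,b\}\cup\fn(s)\cup\fn(t)$.
\end{itemize}
Each element is therefore a sum over a well-defined set of primes, its \emph{summands}. Modulo $\AC$ an element is a non-empty finite multiset of primes, and modulo $\ACI$ it is a non-empty finite set of primes. Modulo $\CI$ it is an unordered binary tree of primes in which no two siblings are equal. A renaming sends atoms to atoms and keeps the root constructor of any other prime. The summands of $\rho\cdot t$ are the images of the summands of $t$.

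\subsubsection*{Unification Problems.}
A \emph{valuation} $\theta$ maps unknowns to elements. The value $\sem t_\theta$ is defined homomorphically, with $\sem{\rho\cdot X}_\theta=\rho\cdot\theta(X)$ and $\sem{[a]t}_\theta=[a]\sem t_\theta$. As usual in nominal syntax, instantiation may capture atoms.

\begin{definition}[Problem and solution]
A \emph{problem} $P$ is a finite set of constraints $s\approx t$. A \emph{solution} is a valuation $\theta$ with $\sem s_\theta=\sem t_\theta$ for all of them. We write $\atm(P)$ for the set of atoms in $P$, including those of its renamings.
\end{definition}

If no atom of $\rho$ is abstracted in a term $t$, then $\rho\cdot t$ denotes the term obtained by pushing $\rho$ to the leaves and composing it with the suspended renamings. A permutation can be pushed through any term, acting also on the abstracted atoms. In both cases $\sem{\rho\cdot t}_\theta=\rho\cdot\sem t_\theta$.

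\begin{example}
Modulo $\thC$, the solutions of $\{b/a\}\cdot X\approx b+b$ are $a+a$, $a+b$ and $b+b$. Modulo $\CI$, every sum of $a$'s and $b$'s is a solution, whatever its depth.
\end{example}

\section{Generalised Fixed-Point Constraints for Renamings}\label{sec:constraints}

The following definition extends the solutions of~\cite{CFN25} to renamings.

\begin{definition}[Solved form]\label{def:solved}
A constraint is \emph{flat} if it has the form $\rho\cdot X\approx\rho'\cdot Y$. A \emph{solved form} for $P$ is a pair $(\Upsilon,\sigma)$, where $\Upsilon$ is a finite set of flat constraints and $\sigma$ maps the unknowns of $P$ to terms. Its \emph{instances} are the valuations $X\mapsto\pi\cdot\sem{X\sigma}_\vartheta$ of the unknowns of $P$, where $\vartheta$ solves $\Upsilon$ and $\pi$ is a permutation fixing $\atm(P)$ pointwise. A set of solved forms is \emph{complete} if its instances are exactly the solutions of $P$.
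\end{definition}

The permutation $\pi$ makes the choice of new names irrelevant, as the new-quantifier does in~\cite{CFN25}. Every solved form has an instance, because $\Upsilon$ is solved by sending all unknowns to one atom outside $\atm(\Upsilon)$.

Freshness is a fixed-point constraint: $a\notin\fn(t)$ iff $\{b/a\}\cdot t=t$. We write $a\#X$ for $\{b/a\}\cdot X\approx X$, with any $b\ne a$.

In reductions we regard finitely many objects, such as bits, states and tuples, as atoms. A map defined on a finite set of atoms is regarded as a renaming that fixes all other atoms. For a non-empty finite set $K$ of atoms, which we count among the atoms of the problem, the \emph{declaration} $Z:K$ stands for the constraints $a\#Z$ for all atoms $a\notin K$ of the problem.

\begin{lemma}[Declarations]\label{lem:decl}
Let $\theta$ solve a problem $P$ containing $Z:K$ and $\rho\cdot Z\approx t$. If $\fn(\sem t_\theta)\subseteq\atm(P)$, then $\fn(\theta(Z))\subseteq K$.
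\end{lemma}

For $N$ a power of $2$, define the \emph{balanced sum} by $\Bal(t_0)=t_0$ and
\[
\Bal(t_0,\dots,t_{N-1})=\Bal(t_0,t_2,\dots,t_{N-2})+\Bal(t_1,t_3,\dots,t_{N-1}).
\]
Its cyclic symmetry is the one used in~\cite{ACFN17} to solve fixed-point equations.

\begin{lemma}[Rotation]\label{lem:rot}
Modulo $\thC$, $\Bal(t_1,\dots,t_{N-1},t_0)=\Bal(t_0,\dots,t_{N-1})$.
\end{lemma}

Call a problem \emph{almost permutative} if it has no abstractions, uses only the symbols $+$ and $\gs$, and all its suspensions carry permutations, except for one occurrence of a suspension $\{b/a\}\cdot X$.

\begin{lemma}[One substitution suffices]\label{lem:one}
Let $\thE\in\{\AC,\CI\}$, and let $P$ be an abstraction-free problem over $+$ and $\gs$ with at least two atoms. One can compute an almost permutative problem, with no new atoms, that is solvable iff $P$ is.
\end{lemma}

\section{Nominal $\AC$- and $\CI$-Unification with Renamings}\label{sec:undec}

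Each construction in this section is a small set of constraints with an auxiliary unknown. That unknown is chosen anew at each use.

\subsection{Associativity and Commutativity}\label{ssec:ac}

Let $\thE=\AC$ and fix four atoms $a,b,c,d$. For an element $t$ and an atom $x$, let $n_x(t)\in\Nat^2$ be the pair of multiplicities of $x$ and of $\gs(x)$ as summands of $t$. Put
\[
|t|=n_a(t)+n_b(t)+n_c(t)+n_d(t).
\]
For $x\in\{a,b,c,d\}$, let $t^x$ be the image of $t$ under the renaming that sends all four atoms to $x$. We write $kt$ for a sum of $k$ copies of $t$, and omit it if $k=0$.

Let $\src=\{d/c\}$, and let $\tgt$ send $b$ to $a$ and $c$ to $b$. For abstraction-free terms $u,v$, the problem $\Mult(u,v)$ consists of
\begin{align}
\src\cdot X+\gs(v^a+u^b+u^d)&\ \approx\ \tgt\cdot X+\gs(u^b+u^d+v^d),\label{eq:flow}\\
(b\ c)\cdot X&\ \approx\ X.\label{eq:sym}
\end{align}
A summand of $X$ describes one step of a sequence. It stores the total so far on $a$, the current increment on $b$, the next increment on $c$, and a reserve on $d$. Constraint~\eqref{eq:flow} chains the steps together. The fixed-point constraint~\eqref{eq:sym} then makes all increments equal.

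\begin{example}
$\Mult(a,a+a)$ is solved by $X\mapsto\gs(b+c+2d)+\gs(a+b+c+d)$. Both sides of~\eqref{eq:flow} become $\gs(b+3d)+\gs(a+b+2d)+\gs(2a+b+d)$.
\end{example}

\begin{lemma}[Multiples]\label{lem:mult}\hfill
\begin{enumerate}
\item If $\sem v_\theta=k\sem u_\theta$ with $k\geq1$, then $\theta$ extends to a solution of $\Mult(u,v)$.
\item If $\theta$ solves $\Mult(u,v)$ and $|\sem u_\theta|\neq(0,0)$, then $|\sem v_\theta|=k\,|\sem u_\theta|$ for some $k\in\Nat$.
\end{enumerate}
\end{lemma}

Since $(x,z)$ is a multiple of $(1,y)$ exactly when $z=xy$, we can encode Hilbert's tenth problem.

\begin{theorem}\label{thm:ac}
Solvability modulo $\AC$ is undecidable for almost permutative problems with four atoms.
\end{theorem}

\subsection{Commutativity and Idempotence}\label{ssec:ci}

Let $\thE=\CI$. Summands no longer have multiplicities, but they have weights. Define a probability distribution $\mu_t$ on primes as follows: it is concentrated on $t$ if $t$ is prime, and $\mu_{s+t}=(\mu_s+\mu_t)/2$. This is well defined because averaging is commutative and idempotent. The support of $\mu_t$ is the set of summands of $t$, and $\mu_{\rho\cdot t}$ is the image of $\mu_t$ under $\rho$.

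Write $p_1,p_2$ for the projections of pairs. The problem $\Bool(t)$ is
\[
Z:\{0,1\}^2,\quad p_1\cdot Z\approx\gs(0)+\gs(1),\quad p_2\cdot Z\approx\gs(0)+\gs(1),\quad \mathit{xor}\cdot Z\approx t .
\]

\begin{lemma}[Boolean summands]\label{lem:bool}
In any solution of a problem containing $\Bool(t)$, all summands of the value of $t$ lie in $\{\gs(0),\gs(1)\}$. Conversely, any valuation with this property extends to a solution of $\Bool(t)$.
\end{lemma}

We also need to say that an atom occurs somewhere, at an unknown depth. Let $L=\{(0,1),(1,2),(2,0),(0,0)\}$, the edges of a triangle with one loop. Let $\chi$ send $(0,0)$ to $1$ and the other edges to $0$. The problem $\Occ(t)$ is
\[
Z:L,\qquad p_1\cdot Z\approx p_2\cdot Z,\qquad \chi\cdot Z\approx t .
\]

\begin{lemma}[Occurrence]\label{lem:occ}\hfill
\begin{enumerate}
\item Let $\theta$ solve a problem containing $\Occ(t)$. If $\sem t_\theta$ is built from $0$, $1$, $\gs$ and $+$, then $1$ occurs in it.
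\item If $\sem t_\theta$ is $\Bal(1,0,\dots,0)$ or $\Bal(\gs(1),\gs(0),\dots,\gs(0))$, and the number of arguments is a power of $4$, then $\theta$ extends to a solution of $\Occ(t)$.
\end{enumerate}
\end{lemma}

A \emph{two-counter machine} has finitely many transitions $\tau=(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$ with $i\in\{1,2\}$. Counters stay non-negative, and $\mathrm{zero}_i$ is enabled only when counter $i$ is $0$.

We represent counters by tokens lying in place $1$, place $2$ or a reserve $0$. Each step selects one token. Let $K$ consist of the tuples $(\tau,x,y,s)$ with $x,y\in\{0,1,2\}$ such that
\begin{itemize}
\item either $s=1$, and $(x,y)$ is $(0,i)$, $(i,0)$ or $(0,0)$ according as $\tau$ performs $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$;
\item or $s=0$ and $x=y$, with $x\neq i$ if $\tau$ performs $\mathrm{zero}_i$.
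\end{itemize}
For $\tau=(q,\mathit{op},q')$, let $\src$, $\tgt$ and $\sel$ now send $(\tau,x,y,s)$ to $(q,x)$, $(q',y)$ and $s$, respectively. Let $\chi_\tau:K\to\{0,1\}$ indicate whether the first component is $\tau$. Given a transition $\tau_*$, consider the problem
\begin{equation}\label{eq:machine}
\begin{gathered}
X:K,\qquad \src\cdot X\approx\tgt\cdot X,\qquad \sel\cdot X\approx\gs(W),\\
\Bool(\chi_\tau\cdot X)\ \text{ for all }\tau,\qquad \Occ(W),\qquad \Occ(\chi_{\tau_*}\cdot X).
\end{gathered}
\end{equation}
For suitably prepared machines it is solvable iff some closed run uses $\tau_*$. The weight of $1$ in $W$ serves as the unit in which counters are measured.

\begin{theorem}\label{thm:ci}
Solvability modulo $\CI$ is undecidable for almost permutative problems.
\end{theorem}

\subsection{Consequences}

A simply typed $\lambda$-term is a \emph{pattern} if its unknowns are applied only to distinct bound variables~\cite{Mil91}. Unification of patterns modulo $\AC$ is decidable~\cite{BC97}.

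\begin{corollary}\label{cor:cons}
Let $\thE\in\{\AC,\CI\}$.
\begin{enumerate}
\item No algorithm computes a finite complete set of solved forms for every problem.
\item Second-order unification modulo $\thE$ is undecidable for equations over $+$ and $\gs$ that are patterns except at one occurrence $F(x_2,x_2,x_3,\dots,x_k)$, where $x_2,\dots,x_k$ are distinct bound variables. For $\AC$ one can take $k=4$.
\end{enumerate}
\end{corollary}

\section{Nominal $\thC$- and $\ACI$-Unification with Renamings}\label{sec:dec}

Call free symbols and abstractions \emph{counted} constructors. If $\thE=\thC$, then $+$ is counted too; if $\thE=\ACI$, it is not. The \emph{height} of a term is the largest number of counted constructors on a branch. For these two theories, height is invariant under $\alpha$-equivalence, $\thE$ and renamings. Moreover, there are finitely many elements of a given height over a finite set of free atoms.

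\begin{lemma}[Small solutions]\label{lem:small}
Let $\thE\in\{\thC,\ACI\}$, let $P$ be a solvable problem of size $n$, and let $e\notin\atm(P)$. Then $P$ has a solution whose values have height at most $n$ and free atoms in $\atm(P)\cup\{e\}$.
\end{lemma}

\subsection{Commutativity}\label{ssec:c}

The following algorithm takes a problem $P$ of size $n$.
\begin{enumerate}
\item Choose new atoms $d_1,\dots,d_n$. Consider every $\sigma$ that maps the unknowns of $P$ to terms of height at most $n$ built from $\Sigma$, the atoms of $P$, the atoms $d_i$, the abstractions $[d_i]$, and pairwise distinct new unknowns. Up to the names of these unknowns there are finitely many such $\sigma$.
\item Apply $\sigma$ to $P$ and push the renamings to the leaves.
\item Apply the rules of Figure~\ref{fig:rules} exhaustively. Output $(\Upsilon,\sigma)$ for each branch that ends in a set $\Upsilon$ of flat constraints.
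\end{enumerate}

\begin{figure}[ht]
\[
\begin{array}{rcl}
\hline\\[-2mm]
a\approx a&\ \Longrightarrow\ &\emptyset\\
\hs(s_1,\dots,s_k)\approx\hs(t_1,\dots,t_k)&\Longrightarrow&\{s_1\approx t_1,\dots,s_k\approx t_k\}\\
s_0+s_1\approx t_0+t_1&\Longrightarrow&\{s_0\approx t_i,\ s_1\approx t_{1-i}\}\quad(\text{branch on }i=0,1)\\
{[a]s\approx[b]t}&\Longrightarrow&\{(a\ e)\cdot s\approx(b\ e)\cdot t\}\cup\{e\#Z\mid Z\text{ occurs in }s\text{ or }t\}\\[1mm]
\hline
\end{array}
\]
\caption{Simplification rules, adapted from~\cite{CFN25}. In the last rule $e$ is a new atom, and $a=b$ is allowed.}\label{fig:rules}
\end{figure}

\begin{theorem}[Finitary $\thC$-unification]\label{thm:finitary}
The algorithm terminates and outputs a finite complete set of solved forms for $P$ modulo $\thC$.
\end{theorem}

Two different renamings of one term can agree modulo $\thC$ through a non-trivial tree isomorphism. We can prescribe that this isomorphism adds $1$ to a binary address, and so describe tilings of an exponentially large torus.

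\begin{theorem}\label{thm:c}
Solvability modulo $\thC$ is \textsc{NExpTime}-complete.
\end{theorem}

\subsection{Associativity, Commutativity and Idempotence}

Modulo $\ACI$, terms denote nested finite sets, and so do the states of the usual automaton for a first-order sentence on words. We show that renamings can describe the transitions of this automaton. Recall that \textsc{Tower} is the class of problems decidable in time bounded by a tower of exponentials whose height is elementary in the input size~\cite{Sch16}.

\begin{theorem}\label{thm:aci}
Solvability modulo $\ACI$ is \textsc{Tower}-complete under elementary reductions.
\end{theorem}

Theorems~\ref{thm:ac}, \ref{thm:ci}, \ref{thm:c} and~\ref{thm:aci} together give Theorem~\ref{thm:main}.

\section{Related Work}

Nominal unification~\cite{UPG04} and its extensions to commutativity~\cite{ACFN17,AFN20,CFN25} suspend only permutations. Higher-order patterns have the corresponding restriction to distinct arguments~\cite{Mil91,LV12}. Boudet and Contejean~\cite{BC97} solve pattern unification modulo $\AC$, keeping equations between permuted occurrences of an unknown as constraints. Corollary~\ref{cor:cons} shows that their result depends on distinctness at every occurrence.

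The algebra of non-injective renamings is studied by Gabbay and Hofmann~\cite{GH08}. Prehofer~\cite{Pre98} treats patterns with repeated bound variables, whose unifiability is decidable in the absence of axioms. Dom\'inguez and Fern\'andez~\cite{DF21} suspend substitutions of \emph{terms} for atoms and obtain an undecidable unification problem, in line with Goldfarb's theorem~\cite{Gol81}. Those proofs use substitutions that make terms grow, which renamings cannot do. Narendran~\cite{Nar96} proves that $\AC$-unification with a homomorphism is undecidable. There the homomorphism generates an infinite monoid, whereas Theorem~\ref{thm:ac} uses only maps on four atoms.

Several ingredients of our proofs are borrowed. Treating the tuples of a relation as atoms, and relating them to their components by projections, is the standard translation of constraint satisfaction into minor conditions~\cite{BBKO21}. The special role of cycles whose length is a power of $2$, which underlies Lemmas~\ref{lem:rot} and~\ref{lem:occ}, appears in~\cite{ACFN17}. The nested sets in the proof of Theorem~\ref{thm:aci} are a form of the classical first-order types of words.

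\section{Conclusion}

Keeping constraints in solutions still gives a finitary algorithm modulo $\thC$ when permutations are replaced by arbitrary renamings. This does not extend to $\AC$ or to $\CI$, where a single name substitution already makes solvability undecidable. With one $\ACI$ operator the problem is decidable but not elementary. A tool that combines $\AC$ operators with rules such as communication must therefore restrict its unification problems, or give up completeness or termination.

We leave open the decidability of problems with two $\ACI$ operators, of $\AC$ problems with two or three atoms, and of entailment between flat constraints in $\G_\thC$.

\appendix

\section{Proofs of Section~\ref{sec:constraints}}

\begin{proof}[of Lemma~\ref{lem:decl}]
A free atom of $\theta(Z)$ outside $\atm(P)$ is fixed by $\rho$, so it would be free in $\sem t_\theta$. The atoms in $\atm(P)\setminus K$ are excluded by the declaration. \qed
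\end{proof}

\begin{proof}[of Lemma~\ref{lem:rot}]
The case $N=1$ is trivial. For $N>1$, the left-hand side is
\[
\Bal(t_1,t_3,\dots,t_{N-1})+\Bal(t_2,\dots,t_{N-2},t_0).
\]
Apply the induction hypothesis to the second argument, and commute. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:one}]
Let $A=\atm(P)$ and choose distinct $a,b\in A$. It is classical that the monoid of all maps $A\to A$ is generated by the permutations of $A$ together with $\{b/a\}$. Factor each suspended renaming accordingly, and name the intermediate results by new unknowns. This gives an equisolvable problem whose suspensions carry permutations, apart from constraints $\{b/a\}\cdot Y_i\approx Y_i'$ for $1\le i\le k$. We may assume $k\geq1$, by adding such a constraint on new unknowns.

Put $\langle s,t\rangle=\gs(s)+(\gs(s)+\gs(t))$. This operation is injective on pairs of elements. Modulo $\AC$, $\gs(s)$ is the only repeated summand, and removing two copies of it leaves $\gs(t)$. Modulo $\CI$, the value is the prime $\gs(s)$ if $s=t$. Otherwise it is a tree with exactly one prime child, $\gs(s)$, and its other child determines $t$.

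Define tuples by nesting pairs, and replace the $k$ constraints by
\[
W\approx\langle Y_1,\dots,Y_k\rangle,\qquad \{b/a\}\cdot W\approx\langle Y_1',\dots,Y_k'\rangle,
\]
with $W$ new. Solvability is unchanged, since tupling is injective and commutes with renamings. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:undec} -- Undecidability}

When a valuation is fixed, we use the same notation for a term and its value.

\subsection{Associativity and Commutativity}

Modulo $\AC$ a renaming preserves the number of summands, counted with multiplicity. So it maps a prime to $y$, or to $\gs(y)$, only if that prime is an atom $x$, or $\gs(x)$ respectively, with $\rho(x)=y$. Hence
\begin{equation}\label{eq:count}
n_y(\rho\cdot t)=\sum_{\rho(x)=y}n_x(t).
\end{equation}

\begin{proof}[of Lemma~\ref{lem:mult}]
1. Put
\[
X=\sum_{j=0}^{k-1}\gs\bigl(ju^a+u^b+u^c+(k-j)u^d\bigr),\qquad
s_j=\gs\bigl(ju^a+u^b+(k+1-j)u^d\bigr).
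\]
Each summand of $X$ is fixed by $(b\ c)$. The $j$-th one is sent to $s_j$ by $\src$ and to $s_{j+1}$ by $\tgt$. The explicit summands on the left and right of~\eqref{eq:flow} are $s_k$ and $s_0$. So both sides equal $s_0+\dots+s_k$.

\smallskip
2. Let $m=|u|$, and write $0$ for $(0,0)$. We build a finite directed multigraph with vertices in $\Nat^2\times\Nat^2$. Each summand of $X$ of the form $\gs(w)$, taken with its multiplicity, gives an edge
\[
(x,y)\longrightarrow(x+y,z)\quad\text{with label }(x,y,z)=(n_a(w),n_b(w),n_c(w)).
\]
By~\eqref{eq:count}, the source and the target of this edge are the values of $(n_a,n_b)$ at $\src\cdot w$ and at $\tgt\cdot w$. Comparing the summands with root $\gs$ on the two sides of~\eqref{eq:flow} and~\eqref{eq:sym} gives two facts.
\begin{enumerate}
\item[(i)] The multiset of sources together with $(|v|,m)$ equals the multiset of targets together with $(0,m)$.
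\item[(ii)] The multiset of labels is invariant under $(x,y,z)\mapsto(x,z,y)$.
\end{enumerate}
Delete all edges with a label $(x,0,0)$. They are loops, so (i) and (ii) still hold.

The remaining graph has no directed cycle. Indeed, $x$ never decreases along an edge, in the componentwise order. On a cycle every edge would therefore have $y=0$. It would also have $z=0$, because $z$ is the $y$ of the next edge.

By (i), the edges can be partitioned into directed cycles and a possibly empty path from $(0,m)$ to $(|v|,m)$. So they form a single path $(x_0,y_0),\dots,(x_k,y_k)$. Its $j$-th edge has label $(x_j,y_j,y_{j+1})$.

We show by induction that every $y_j$ equals $m$. This holds for $j=0$. Suppose $y_0=\dots=y_j=m$ and $j<k$. Then $x_i=im$ for $i\le j$, and $x_i\geq(j+1)m$ for $i>j$. As $m\neq0$, the $j$-th edge is the only one whose label begins with $jm$. By (ii), $y_{j+1}=y_j=m$. Hence $|v|=x_k=km$. \qed
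\end{proof}

\begin{proof}[of Theorem~\ref{thm:ac}]
It is undecidable whether a finite system of equations of the forms $x=1$, $x+y=z$ and $xy=z$ has a solution in positive integers~\cite{Mat93}. For each variable $x$ of such a system, take unknowns $U_x,V_x,W_x$ and the constraints
\begin{gather*}
U_x+U_x\approx a+W_x,\qquad \Mult(a,U_x),\qquad \Mult(\gs(a),V_x),\\
\Mult(a+\gs(a),\,U_x+V_x).
\end{gather*}
Translate the three forms of equation respectively to
\[
U_x\approx a,\qquad U_x+U_y\approx U_z,\qquad \Mult(a+V_y,\,U_x+V_z).
\]

Given a solution in positive integers, put $U_x=xa$, $V_x=x\,\gs(a)$ and $W_x=(2x-1)a$. By Lemma~\ref{lem:mult}(1) this extends to a solution of the problem.

Conversely, take a solution of the problem. By Lemma~\ref{lem:mult}(2), the three $\Mult$ constraints for $x$ give $|U_x|=(\bar x,0)$ and $|V_x|=(0,\bar x)$ for some $\bar x\in\Nat$. The first constraint gives $\bar x\geq1$. The translated equations give, respectively, $\bar x=1$, $\bar x+\bar y=\bar z$, and $(\bar x,\bar z)=k(1,\bar y)$ for some $k$. The last means $\bar z=\bar x\bar y$.

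The problem has only the atoms $a,b,c,d$. Lemma~\ref{lem:one} makes it almost permutative. \qed
\end{proof}

\subsection{Commutativity and Idempotence}

We use repeatedly that, by idempotence, an element with only one summand equals that summand.

\begin{proof}[of Lemma~\ref{lem:bool}]
In a solution, $\fn(Z)\subseteq\{0,1\}^2$ by Lemma~\ref{lem:decl}. Both projections send each summand of $Z$ into $\{\gs(0),\gs(1)\}$. So the summand is $\gs(w)$, where $p_1\cdot w=x$ and $p_2\cdot w=y$ are bits. Every summand of $w$ is then the atom $(x,y)$, so $w=(x,y)$. Thus $\mathit{xor}\cdot\gs(w)$ is $\gs(0)$ or $\gs(1)$.

Conversely, write $t$ as a sum of primes $\gs(x)$ with $x$ a bit. Obtain $Z$ by replacing each of them with $\gs((0,x))+\gs((1,1-x))$. Both projections send this term to $\gs(0)+\gs(1)$, and $\mathit{xor}$ sends it to $\gs(x)$. The constraints follow by idempotence. \qed
\end{proof}

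\begin{proof}[of Lemma~\ref{lem:occ}]
1. Neither the axioms nor renamings change which free symbols occur in a term, or whether it contains an abstraction. By this and Lemma~\ref{lem:decl}, $Z$ is built from $\gs$, $+$ and atoms of $L$.

On elements built from atoms, $\gs$ and $+$, define a probability distribution $\nu_s$ on atoms. Let $\nu_x$ be concentrated on $x$ for an atom $x$, and put $\nu_{\gs(s)}=\nu_s$ and $\nu_{s+s'}=(\nu_s+\nu_{s'})/2$. This respects $\CI$ and commutes with renamings. All its values are dyadic rationals.

Evaluating $\nu_{p_1\cdot Z}=\nu_{p_2\cdot Z}$ at the atoms $1$ and $2$ gives
\[
\nu_Z(0,1)=\nu_Z(1,2)=\nu_Z(2,0).
\]
If $1$ did not occur in $t$, then $(0,0)$ would not occur in $Z$. These three numbers would then equal $1/3$, which is not dyadic.

\smallskip
2. The number $N$ of arguments is $1$ modulo $3$. Let $l_0,\dots,l_{N-1}\in L$ be the closed walk that takes the loop once and then the triangle $(N-1)/3$ times. Let $Z$ be $\Bal(l_0,\dots,l_{N-1})$ or $\Bal(\gs(l_0),\dots,\gs(l_{N-1}))$, respectively. Then $\chi\cdot Z=t$. Since $p_2(l_j)=p_1(l_{j+1})$, with indices modulo $N$, Lemma~\ref{lem:rot} gives $p_1\cdot Z=p_2\cdot Z$. \qed
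\end{proof}

\begin{proof}[of Theorem~\ref{thm:ci}]
It is undecidable whether a two-counter machine has a run from $(q_0,0,0)$ to $(q_f,0,0)$~\cite{Min67}. Call such a run \emph{accepting}. Add a new state $r$ and the transitions
\[
\tau_*=(q_f,\mathrm{zero}_1,r),\qquad (r,\mathrm{zero}_2,q_0),\qquad (q_0,\mathrm{zero}_1,q_0).
\]
We show that problem~\eqref{eq:machine} for the extended machine is solvable iff the original machine has an accepting run. Lemma~\ref{lem:one} then completes the proof.

\paragraph*{From a run to a solution.}
Close the accepting run with the first two new transitions, and pad it at the start with the third. This gives a closed run $\tau_0,\dots,\tau_{N-1}$ from $(q_0,0,0)$ that uses $\tau_*$ exactly once, where $N$ is a power of $4$. The sum of the counters never exceeds $N/2$.

Take $N$ tokens, all initially in place $0$. At each step select one token, from place $i$ for $\mathrm{dec}_i$ and from place $0$ otherwise, and move it as the definition of $K$ prescribes. At the end all tokens are back in place $0$. Let $k_{j,l}\in K$ record $\tau_j$, the places of token $l$ before and after step $j$, and whether it is selected. Put
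\[
w_j=\Bal(k_{j,0},\dots,k_{j,N-1}),\qquad X=\Bal(\gs(w_0),\dots,\gs(w_{N-1})),
\]
and let $W=\Bal(1,0,\dots,0)$, with $N$ arguments.

We have $\tgt\cdot w_j=\src\cdot w_{j+1}$, with indices modulo $N$. So $\src\cdot X=\tgt\cdot X$ by Lemma~\ref{lem:rot}. The same lemma gives $\sel\cdot w_j=W$ for all $j$, whence $\sel\cdot X=\gs(W)$ by idempotence. Each $\chi_\tau\cdot w_j$ is a single bit, so Lemma~\ref{lem:bool} solves the $\Bool$ constraints. For $\tau=\tau_*$ exactly one of these bits is $1$. Lemmas~\ref{lem:rot} and~\ref{lem:occ}(2) therefore solve both $\Occ$ constraints.

\paragraph*{From a solution to a run.}
By Lemmas~\ref{lem:bool} and~\ref{lem:decl}, each summand of $X$ is $\gs(w)$, where $w$ is a sum of atoms of $K$ and every $\chi_\tau\cdot w$ is a single bit. Hence all atoms of $w$ carry the same transition $\tau_w$. Moreover $\sel\cdot w=W$. By Lemma~\ref{lem:occ}(1), the number $\varepsilon=\mu_W(1)$ is positive, and $\tau_w=\tau_*$ for some summand.

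If $w'$ is a sum of atoms $(q,x)$ with a common state $q$, associate with it the configuration
\[
\bigl(q,\ \mu_{w'}(q,1)/\varepsilon,\ \mu_{w'}(q,2)/\varepsilon\bigr),
\]
whose counters are non-negative rationals. In each summand $\gs(w)$ of $X$, the selected atoms have total weight $\varepsilon$ under $\mu_w$. The other atoms do not change place. If $\tau_w$ performs $\mathrm{zero}_i$, no atom of $w$ is in place $i$. Therefore $\tau_w$ leads from the configuration of $\src\cdot w$ to that of $\tgt\cdot w$.

Regard each summand $u$ of $X$ as an edge from $\src\cdot u$ to $\tgt\cdot u$, of weight $\mu_X(u)>0$. Since $\mu_{\src\cdot X}=\mu_{\tgt\cdot X}$, incoming and outgoing weights agree at every vertex. In such a finite circulation every edge lies on a directed cycle. A cycle through an edge carrying $\tau_*$ gives a closed run with rational counters.

In this run, every use of $\tau_*$ is followed by $(r,\mathrm{zero}_2,q_0)$, the only transition leaving $r$. These two steps lead from $(q_f,0,0)$ to $(q_0,0,0)$. Follow the run from there up to the next use of $\tau_*$, and drop the padding steps. What remains is a run of the original machine from $(q_0,0,0)$ to $(q_f,0,0)$. Its counters are integers, because they start at $0$ and change by integers. \qed
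\end{proof}

\subsection{Consequences}

\begin{proof}[of Corollary~\ref{cor:cons}]
1. Every solved form has an instance. So a complete set is non-empty iff the problem is solvable.

2. Let $P$ be almost permutative, with atoms $x_1,\dots,x_k$ and exceptional renaming $\{x_2/x_1\}$. Use one base type $\iota$, and read atoms as variables of type $\iota$. Replace each $\rho\cdot X$ by $F_X(\rho(x_1),\dots,\rho(x_k))$, and prefix both sides of every constraint by $\lambda x_1\dots x_k$. The resulting equations have the stated form.

Suppose $\theta$ solves $P$. Replacing all maximal abstractions in its values by an atom outside $P$ gives another solution, so we may assume there are none. Then $F_X\mapsto\lambda x_1\dots x_k.\theta(X)$ is a unifier.

Conversely, take a unifier, and instantiate its remaining free variables by constant functions returning one new variable of type $\iota$. The long normal form of the value of $F_X$ is then $\lambda x_1\dots x_k.t_X$, with $t_X$ a first-order term. First-order terms are equal modulo $\beta\eta$ and $\thE$ iff they are equal modulo $\thE$~\cite{Bre88}. So $X\mapsto t_X$ solves $P$. \qed
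\end{proof}

\section{Proofs of Section~\ref{sec:dec} -- Decidability and Complexity}

\subsection{Upper Bounds and Solved Forms}

Let $P$ have size $n$, and put $A=\atm(P)$. For a solution $\theta$, let $H_\theta$ be the set of heights of the values $\sem t_\theta$, where $t$ ranges over the subterms of $P$ with a counted root. Then $|H_\theta|\le n$.

\begin{proof}[of Lemma~\ref{lem:small}]
Let $\theta$ be a solution. For a ground term $t$ in which $e$ is not abstracted, define $\mathit{cut}(t)$ as follows: among the subterms with a counted root and height outside $H_\theta$, replace the maximal ones by $e$.

This operation respects $\alpha$-equivalence, since it commutes with permutations fixing $e$ and introduces no free atom other than $e$. It respects $\thE$, since heights are invariant and $\mathit{cut}$ commutes with every $+$ that it does not erase. For $\ACI$, a $+$ is erased only inside an erased prime. So $\mathit{cut}$ is defined on elements. It commutes with the renamings of $P$, since they preserve heights and do not involve $e$.

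By the definition of $H_\theta$, induction gives
\[
\mathit{cut}(\sem t_\theta)=\sem t_{\mathit{cut}\circ\theta}
\]
for every subterm $t$ of $P$. Hence $\mathit{cut}\circ\theta$ is a solution. On any branch, the surviving counted constructors had pairwise different heights in $H_\theta$. So the new values have height at most $n$.

Finally, rename to $e$ all free atoms of these values that lie outside $A$. This renaming involves no atom of $A$, so it commutes with the renamings and abstractions of $P$. The result is the required solution. \qed
\end{proof}

\begin{proof}[of the upper bounds in Theorems~\ref{thm:c} and~\ref{thm:aci}]
Modulo $\thC$, the solution of Lemma~\ref{lem:small} has size $2^{O(n)}$. Guess it and evaluate the constraints. Equality of the resulting ground terms is checked in time polynomial in their size, by passing to de Bruijn indices and sorting the arguments of $+$.

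Modulo $\ACI$, let $M(h,k)$ be the number of elements of height at most $h$ with free atoms in a given set of size $k$. Then $M(0,k)\le2^k$. An element is a set of primes, so $M(h+1,k)$ is at most exponential in a polynomial of $M(h,k+1)$. The candidate solutions can thus be listed and checked in time bounded by a tower of exponentials of height $O(n)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finitary}]
\emph{Termination.} Each rule decreases the number of term nodes that are not suspensions, and branching is finite.

\emph{Soundness.} A valuation that solves the right-hand side of a rule solves its left-hand side. In the abstraction rule, this is because $e$ does not occur in $s$ or $t$ and is fresh for their unknowns, so it is not free in their values. Hence, if $\vartheta$ solves an output $\Upsilon$, then $X\mapsto\sem{X\sigma}_\vartheta$ solves $P$. The solutions of $P$ are closed under permutations that fix $A$ pointwise.

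\emph{Completeness.} Let $D$ be the finite set of all new atoms used in any branch of the algorithm, including the $d_i$. Let $\theta$ be a solution. After applying a permutation that fixes $A$ pointwise, we may assume that no atom of $D$ is free in its values.

Call an element \emph{inert} if it is an atom outside $A\cup D$, or a non-atom with height outside $H_\theta$. Renamings whose atoms lie in $A\cup D$ preserve both inertness and non-inertness.

Represent each $\theta(X)$ so that, for $i\le n$, an abstraction lying below exactly $i-1$ other abstractions binds $d_i$. Replace the maximal inert subterms by distinct new unknowns. Let $X\sigma$ be the result, and let $\vartheta$ send each new unknown to the subterm it replaces. As in Lemma~\ref{lem:small}, $X\sigma$ has height at most $n$. So $\sigma$ is considered in step 1, and $\theta(X)=\sem{X\sigma}_\vartheta$.

The valuation $\vartheta$ solves the problem obtained in step 2. Under $\vartheta$, every suspension in that problem has an inert value. Every other subterm has a non-inert value: for subterms coming from $\sigma$ this holds by construction, and for those coming from $P$ it holds by the definition of $H_\theta$. The rules preserve this property.

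Whenever a rule applies, $\vartheta$ solves one of the resulting branches. For the abstraction rule, note that $e$ is free in no value of $\vartheta$. Follow such branches to the end. A remaining constraint cannot equate two non-suspensions, since it holds under $\vartheta$ and a rule would apply. It cannot equate a suspension with a non-suspension, since only one side would be inert. So all remaining constraints are flat, and $\theta$ is an instance of the output of this branch. \qed
\end{proof}

\subsection{The Lower Bound Modulo $\thC$}

\begin{proof}[of hardness in Theorem~\ref{thm:c}]
The following problem is \textsc{NExpTime}-hard~\cite[Section~6.1]{BGG97}. The input is a finite set $T$ of tiles, relations $R_1,R_2\subseteq T^2$, a number $n$ in unary, and prescribed tiles for a list of cells. The question is whether some $\varphi:(\mathbb Z/2^n\mathbb Z)^2\to T$ takes the prescribed values and satisfies
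\[
(\varphi(w),\varphi(s_i(w)))\in R_i\qquad\text{for all cells $w$ and $i=1,2$,}
\]
where $s_i$ adds $1$ to coordinate $i$. Assume that $T$ is disjoint from $\{0,1\}$.

Write a cell as a word of $m=2n$ bits: the first coordinate and then the second, each with its least significant bit first. For $\varphi:\{0,1\}^j\to T$, let $\tree(\varphi)$ be the only value of $\varphi$ if $j=0$, and otherwise
\[
\tree(\varphi)=\ff(0,\tree(\varphi_0))+\ff(1,\tree(\varphi_1)),\qquad\text{where }\varphi_x(w)=\varphi(xw).
\]
Modulo $\thC$, the element $\tree(\varphi)$ determines $\varphi$.

We write pairs of bits as $00,01,10,11$. Take an atom $*$, and unknowns $I_j,S^1_j,S^2_j$ for $0\le j\le m$. Equate $I_0$, $S^1_0$ and $S^2_0$ with $*$. For $j<m$, impose $I_{j+1}\approx\ff(00,I_j)+\ff(11,I_j)$ and
\[
S^i_{j+1}\approx
\begin{cases}
\ff(01,I_j)+\ff(10,S^i_j)&\text{if $i=1$ and $j\geq n$, or $i=2$ and $j<n$,}\\
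\ff(00,S^i_j)+\ff(11,S^i_j)&\text{otherwise.}
\end{cases}
\]
These constraints have a unique solution, which describes binary addition with carry. The labels along the branches of $S^i_m$ spell exactly the pairs $(w,s_i(w))$, each once. At every sum, the two labels differ in their first bits and also in their second bits.

Let $r_i$ send all pairs in $R_i$ to $*$. For $i=1,2$, add
\[
Z_i:\{0,1\}^2\cup R_i,\qquad r_i\cdot Z_i\approx S^i_m,\qquad p_1\cdot Z_i\approx X,\qquad p_2\cdot Z_i\approx X,
\]
where $p_1,p_2$ project both pairs of bits and pairs of tiles.

On abstraction-free terms, equality modulo $\thC$ is tree isomorphism, and a renaming only relabels leaves. By Lemma~\ref{lem:decl}, the first two constraints therefore say exactly that $Z_i$ arises from $S^i_m$ by replacing each leaf $*$ with a pair in $R_i$. Write $(\varphi(w),\varphi'(s_i(w)))$ for the pair at the end of the branch $(w,s_i(w))$. Then $p_1\cdot Z_i=\tree(\varphi)$ and $p_2\cdot Z_i=\tree(\varphi')$. So a value for $Z_i$ exists iff $X=\tree(\varphi)$ for some $\varphi$ that respects $R_i$.

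Finally, for each cell $w_1\dots w_m$ with prescribed tile $t$, add $X\approx C_1$, where $C_{m+1}=t$ and $C_j=\ff(w_j,C_{j+1})+U_j$ with new unknowns $U_j$. For $X=\tree(\varphi)$, this is solvable iff $\varphi(w_1\dots w_m)=t$. The whole problem is computed in polynomial time, and it is solvable iff a tiling exists. \qed
\end{proof}

\subsection{The Lower Bound Modulo $\ACI$}

Equivalence of star-free expressions is \textsc{Tower}-hard under elementary reductions (\cite{SM73}; see~\cite[Section~3.1]{Sch16}). Translate the expressions into first-order logic in the usual way, and prefix a dummy letter to every word. This shows that the following problem is \textsc{Tower}-hard: given an alphabet $\Gamma$, a letter $\gamma_0\in\Gamma$, and a first-order sentence
\[
\phi=\mathsf Q_kx_k\dots\mathsf Q_1x_1.\,\psi
\]
with order and letter predicates, where $\psi$ is quantifier-free, does every word in $\gamma_0\Gamma^*$ satisfy $\phi$?

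Put $\Gamma_k=\Gamma$ and $\Gamma_{j-1}=\Gamma_j\times\{0,1\}$. A word over $\Gamma_j$ has one track for each of $x_k,\dots,x_{j+1}$. It is \emph{proper} if each track contains exactly one $1$, which gives the position of that variable. In elementary time one can compute a deterministic automaton over $\Gamma_0$ that accepts a proper word iff it satisfies $\psi$. Let $Q$ be its set of states, $\delta$ its transition function, and $F$ its set of accepting states. States, letters and bits are taken to be different atoms.

For $w\in\Gamma_j^+$ with $j\ge1$, and $1\le i\le|w|$, let $w\otimes i$ be $w$ with an extra track whose only $1$ is at position $i$. Let $w\otimes0$ be $w$ with an extra track of $0$'s. For $w\in\Gamma_0^+$ let $\tp_0(w)$ be the state reached on $w$, and for $\gamma\in\Gamma_0$ let $\St_0(\gamma)=\gamma$. For $j\geq1$, $w\in\Gamma_j^+$ and $\gamma\in\Gamma_j$, put
\begin{align*}
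\tp_j(w)&=\ff(0,\tp_{j-1}(w\otimes0))+\sum_{i=1}^{|w|}\ff(1,\tp_{j-1}(w\otimes i)),\\
\St_j(\gamma)&=\ff(00,\St_{j-1}(\gamma,0))+\ff(01,\St_{j-1}(\gamma,1))+\ff(11,\St_{j-1}(\gamma,0)).
\end{align*}
The labels $00$, $01$ and $11$ mean that $x_j$ is not placed yet, is placed now, or was placed earlier.

In this subsection let $K=\{00,01,11\}\cup(Q\times\Gamma_0)$. Let $\src$, $\lab$ and $\tgt$ send a pair of bits $xy$ to $x$, $xy$ and $y$, respectively. Let them send $(q,\gamma)$ to $q$, $\gamma$ and $\delta(q,\gamma)$.

\begin{lemma}[Transitions]\label{lem:step}
Let $w\in\Gamma_j^+$ and $\gamma\in\Gamma_j$. There is an element $z$ with $\fn(z)\subseteq K$, $\src\cdot z=\tp_j(w)$ and $\lab\cdot z=\St_j(\gamma)$. Every such $z$ satisfies $\tgt\cdot z=\tp_j(w\gamma)$.
\end{lemma}

\begin{proof}
By induction on $j$. For $j=0$, the conditions say that every summand of $z$ is the atom $(\tp_0(w),\gamma)$. So $z$ is that atom, and the claim follows.

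Let $j\geq1$, and let $z$ satisfy the conditions. Each summand of $z$ has the form $\ff(l,z')$ with $\lab\cdot l\in\{00,01,11\}$. By idempotence, $l$ is itself that atom. The two conditions leave the following possibilities, where $1\le i\le|w|$. The last column is given by the induction hypothesis.
\[
\begin{array}{c@{\qquad}l@{\qquad}l@{\qquad}l}
l&\src\cdot z'&\lab\cdot z'&\tgt\cdot z'\\ \hline
00&\tp_{j-1}(w\otimes0)&\St_{j-1}(\gamma,0)&\tp_{j-1}(w\gamma\otimes0)\\
01&\tp_{j-1}(w\otimes0)&\St_{j-1}(\gamma,1)&\tp_{j-1}(w\gamma\otimes(|w|+1))\\
11&\tp_{j-1}(w\otimes i)&\St_{j-1}(\gamma,0)&\tp_{j-1}(w\gamma\otimes i)
\end{array}
\]
The first two rows occur, because $\lab\cdot z=\St_j(\gamma)$. The third occurs for every $i$, because $\src\cdot z=\tp_j(w)$ and only the label $11$ has source $1$. Hence $\tgt\cdot z=\tp_j(w\gamma)$.

For existence, use the induction hypothesis to choose one summand for each of the first two rows and one for each $i$, and add them up. Since $w$ is not empty, all three labels occur. \qed
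\end{proof}

To describe acceptance, take new atoms $\Any_0$ and $\Yes_0$, and put
\begin{align*}
\Any_j&=\ff(0,\Any_{j-1})+\ff(1,\Any_{j-1}),\\
\Yes_j&=\begin{cases}
\ff(0,\Any_{j-1})+\ff(1,\Yes_{j-1})&\text{if }\mathsf Q_j=\forall,\\
\Any_j+\ff(1,\Yes_{j-1})&\text{if }\mathsf Q_j=\exists.
\end{cases}
\end{align*}
Let $K'=\{0,1\}\cup(Q\times\{\Any_0\})\cup(F\times\{\Yes_0\})$. Let $p_1,p_2$ project the pairs in $K'$ and fix $0$ and $1$. Say that $t$ \emph{fits} $t'$ if $p_1\cdot z=t$ and $p_2\cdot z=t'$ for some $z$ with $\fn(z)\subseteq K'$.

\begin{lemma}[Acceptance]\label{lem:accept}
Let $w\in\Gamma_j^+$. Then $\tp_j(w)$ fits $\Any_j$. If $w$ is proper, then $\tp_j(w)$ fits $\Yes_j$ iff $w$ satisfies $\mathsf Q_jx_j\dots\mathsf Q_1x_1.\,\psi$.
\end{lemma}

\begin{proof}
By induction on $j$. The case $j=0$ is the definition of $K'$.

Let $t$ and $t'$ be sums of primes $\ff(x,s)$ with $x$ a bit. Call a summand $\ff(x,s)$ of $t$ and a summand $\ff(x',s')$ of $t'$ \emph{partners} if $x=x'$ and $s$ fits $s'$. Then $t$ fits $t'$ iff every summand of either one has a partner in the other. Indeed, the summands of a witness $z$ provide partners. Conversely, witnesses for all pairs of partners add up to a witness for $t$ and $t'$.

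Now $\tp_j(w)$ has summands with both bits, so it fits $\Any_j$. If $\mathsf Q_j=\forall$, it fits $\Yes_j$ iff $\tp_{j-1}(w\otimes i)$ fits $\Yes_{j-1}$ for all $i\geq1$. If $\mathsf Q_j=\exists$, it fits $\Yes_j$ iff this holds for some $i\geq1$. When $w$ is proper, so are these words $w\otimes i$, and the induction hypothesis applies. \qed
\end{proof}

\begin{proof}[of hardness in Theorem~\ref{thm:aci}]
Consider the following problem, in which the second line is repeated for each $\gamma\in\Gamma$:
\begin{gather*}
X+\gs(\tp_k(\gamma_0))\approx X,\\
Z_\gamma:K,\quad \src\cdot Z_\gamma\approx X,\quad \lab\cdot Z_\gamma\approx\gs(\St_k(\gamma)),\quad \tgt\cdot Z_\gamma+X\approx X,\\
Z:K',\quad p_1\cdot Z\approx X,\quad p_2\cdot Z\approx\gs(\Yes_k).
\end{gather*}
It is computable in elementary time.

Suppose it has a solution. By Lemma~\ref{lem:decl}, $\fn(Z_\gamma)\subseteq K$ and $\fn(Z)\subseteq K'$. We claim that $\gs(\tp_k(w))$ is a summand of $X$ for every $w\in\gamma_0\Gamma^*$. For $w=\gamma_0$ this is the first constraint. If it holds for $w$, then $Z_\gamma$ has a summand $\gs(z)$ with $\src\cdot z=\tp_k(w)$ and $\lab\cdot z=\St_k(\gamma)$. By Lemma~\ref{lem:step}, $\gs(\tp_k(w\gamma))$ is a summand of $\tgt\cdot Z_\gamma$, and hence of $X$. This proves the claim. By the last line of the problem, every such $\tp_k(w)$ fits $\Yes_k$. So $w$ satisfies $\phi$, by Lemma~\ref{lem:accept}.

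Conversely, suppose that every $w\in\gamma_0\Gamma^*$ satisfies $\phi$. The elements $\gs(\tp_k(w))$ have bounded height and atoms in a fixed finite set, so there are finitely many of them. Let $X$ be their sum. For each of them choose $z$ by Lemma~\ref{lem:step}, and let $Z_\gamma$ be the sum of the elements $\gs(z)$. Define $Z$ in the same way from Lemma~\ref{lem:accept}. All constraints then hold, by the two lemmas and idempotence. \qed
\end{proof}

\end{document}
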